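\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Dual quadratic growth on non-polyhedral convex problems:\\ a short disproof and an exact correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a smooth strongly convex function over an intersection of closed convex sets. Necoara and Fercoq claimed that Slater's condition gives quadratic growth of the dual function on every sublevel set, and hence linear convergence of dual coordinate descent. That theorem cannot be proved as stated: it is false, and its authors have published an erratum. We refute it by a short computation in the plane and then give elementary proofs of what remains true. Under the original assumptions, quadratic growth is equivalent to a second order upper bound on the primal value function. It follows that the original conclusion holds for arbitrary convex sets after almost every small translation of the non-polyhedral sets inside their own affine hulls. No translation is needed for sets described by strictly feasible smooth convex inequalities, or for cone reducible sets under strict complementarity. In all these cases the randomized Dykstra algorithm converges linearly.
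\end{abstract}

\section{Introduction}
We consider the convex problem
\begin{equation}\label{primal}
\min_{x\in\R^n}\ g(x)\quad\text{s.t.}\quad x\in X:=\bigcap_{i=1}^m X_i,
\end{equation}
with $g$ smooth and strongly convex and each $X_i$ closed and convex. The basic example is the best approximation problem, in which $g(x)=\frac12\|x-v\|^2$. When projecting onto each $X_i$ is cheap, it is natural to apply coordinate descent to the dual problem
\begin{equation}\label{dual}
d^*=\min_{y\in\R^{mn}}\ d(y),\qquad d(y):=g^*\Big(-\sum_{i=1}^m y_i\Big)+\sum_{i=1}^m\supp_{X_i}(y_i).
\end{equation}
For best approximation this gives the Dykstra algorithm \cite{BD,GM}. If all the sets are polyhedral, then $d$ satisfies an error bound and such methods converge linearly \cite{DH,NN,Pang17}.

The main theorem of Necoara and Fercoq \cite[Theorems 2 and 3]{NF} asserts that Slater's condition alone makes $d$ grow quadratically on every sublevel set. \emph{This assertion is false, so there is no proof of it at full strength, simpler or otherwise.} The erratum \cite{NFerr} reports a counterexample to its consequence for the Dykstra algorithm. The valid results that we know for non-polyhedral sets restrict their shape. Pang \cite{Pang18} proves linear convergence of a distributed Dykstra method under second order assumptions on the sets and linear regularity of the multiplier system. Wang and Pong \cite{WP}, whose work is the closest to ours, compute a Kurdyka--{\L}ojasiewicz exponent of the dual of the best approximation problem for $C^{1,\alpha}$-cone reducible sets and generic $v$. They also show by examples that assumptions of this kind are needed. More recently, Park \cite{Park} showed that quadratic growth is necessary for the cyclic method to contract uniformly on a sublevel set.

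Our aim is to recover as much of the statement of \cite{NF} as possible, with short proofs. The contributions are the following.
\begin{enumerate}
\item[$(i)$] After a short counterexample (Theorem \ref{th:false}), we give a necessary and sufficient condition for quadratic growth under the assumptions of \cite{NF} (Theorem \ref{th:iff}).
\item[$(ii)$] We prove that the claim of \cite{NF} is true for almost every position of the non-polyhedral sets, with no assumption on their shape and no complementarity assumption (Theorem \ref{th:ae}).
\item[$(iii)$] For sets in a prescribed position, we prove quadratic growth under a curvature condition and a complementarity condition, neither of which can be dropped (Theorem \ref{th:fixed}). Both are automatic for balls, ellipsoids and polyhedra.
\item[$(iv)$] We deduce linear rates for random coordinate descent and the randomized Dykstra algorithm. On the counterexample we bound the error of the latter from below by a power of the iteration count.
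\end{enumerate}

Several ideas are borrowed. We claim no priority for the negative results. Examples of the same kinds appear in \cite{WP}, and ours may overlap with that of \cite{NFerr}, of which we have seen only the abstract. The link between growth of a convex function and regularity of its conjugate is classical, see e.g.\ \cite{AG}. So is generic quadratic growth under linear perturbations, usually derived from Alexandrov's theorem, see \cite{BDL} and the related paper \cite{DL11}. Applied directly to $d$, that principle moves all the sets in all directions, which can make the problem infeasible. What we add is a reduction (Lemmas \ref{lem:sub} and \ref{lem:red}) that keeps the polyhedral sets and all affine hulls fixed and works on whole, possibly unbounded, sublevel sets. Theorem \ref{th:fixed} follows the scheme of \cite{DL18,ZS} and is a counterpart of the case $\alpha=1$ of \cite{WP}. None of these results is used in our proofs, and neither is any lemma of \cite{NF}.

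\medskip
\noindent\textit{Notation.} For a closed convex set $C$, we write $\Pi_C$ for the projection, $\ri C$ for the relative interior, $\mathcal N_C(x)$ for the normal cone and $\supp_C(z)=\sup_{x\in C}\ip zx$. The Fenchel conjugate of $g$ is $g^*$. For $y=(y_1;\dots;y_m)\in\R^{mn}$ we put $Ay=\sum_i y_i$ and $\Delta(y)=d(y)-d^*$. The solution set of \eqref{dual} is $Y^*$, and $S_c=\{y:\Delta(y)\le c\}$.

\section{Preliminaries}
Throughout, $g$ is $1$-strongly convex with $L$-Lipschitz gradient. Hence $g^*$ is $1/L$-strongly convex with $1$-Lipschitz gradient \cite[Proposition 12.60]{RW}.

\begin{definition}[Slater's condition]
Let $0\le r\le m$ and let $X_{r+1},\dots,X_m$ be polyhedral. Slater's condition holds if some point belongs to $\ri X_i$ for all $i\le r$ and to $X_i$ for all $i>r$.
\end{definition}

\begin{definition}[Quadratic growth]
The function $d$ has quadratic growth on sublevel sets if for each $c>0$ there is $\sigma>0$ such that
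\begin{equation}\label{qg}
\Delta(y)\ge\frac\sigma2\dist^2(y,Y^*)\qquad\forall y\in S_c.
\end{equation}
\end{definition}

\noindent We rely on four classical facts.
\begin{enumerate}
\item[(F1)] Under Slater's condition, $\mathcal N_X(x)=\sum_i\mathcal N_{X_i}(x)$ for all $x\in X$ \cite[Corollary 23.8.1]{Roc}.
\item[(F2)] A convex function $p$ that is finite near $u$ is continuous there. Moreover, $\partial p(u)$ is nonempty, convex and compact, and the directional derivative is $p'(u;z)=\max_{a\in\partial p(u)}\ip az$ \cite[Theorems 10.1 and 23.4]{Roc}.
\item[(F3)] (Hoffman \cite{Hof}.) For a polyhedron $Q$ and a linear map $B$ there is a constant $H$ such that, for all $y$ and all $b\in BQ$,
\[
\dist\big(y,\{z\in Q:Bz=b\}\big)\le H\big(\dist(y,Q)+\|By-b\|\big).
\]
\item[(F4)] (Lebesgue.) A monotone function on an interval has a finite derivative almost everywhere.
\end{enumerate}

\section{Dual formulation and properties}
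From now on Slater's condition is assumed. Let $x^*$ be the solution of \eqref{primal} and define
\[
w=-\nabla g(x^*),\qquad N_i=\mathcal N_{X_i}(x^*),\qquad h_i(z)=\sup_{x\in X_i}\ip z{x-x^*}.
\]
The function $h_i$ is nonnegative and vanishes exactly on $N_i$. The tangent cone $T_i$ of $X_i$ at $x^*$ is the polar of $N_i$, so Moreau's decomposition gives
\begin{equation}\label{moreau}
\dist(z,N_i)=\max\{\ip zt:\ t\in T_i,\ \|t\|\le1\}.
\end{equation}

\begin{lemma}\label{lem:gap}
We have $d^*=-g(x^*)$ and $Y^*=\{y: Ay=w,\ y_i\in N_i\ \forall i\}\neq\emptyset$. Moreover,
\begin{equation}\label{gap}
\Delta(y)\ge\frac1{2L}\|Ay-w\|^2+\sum_{i=1}^m h_i(y_i)\qquad\forall y,
\end{equation}
with equality for the best approximation problem, where $L=1$.
\end{lemma}

\begin{proof}
By the definition of $d$,
\begin{equation}\label{identity}
d(y)+g(x^*)=\big[g^*(-Ay)+g(x^*)+\ip{Ay}{x^*}\big]+\sum_i h_i(y_i).
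\end{equation}
As a function of $Ay$, the bracket is $1/L$-strongly convex. By the Fenchel--Young inequality it is nonnegative and vanishes at $w$. It is therefore at least $\frac1{2L}\|Ay-w\|^2$, with equality if $g=\frac12\|\cdot-v\|^2$. So \eqref{identity} is nonnegative, and it vanishes exactly when $Ay=w$ and $y_i\in N_i$ for all $i$. Such a $y$ exists by (F1), because $w\in\mathcal N_X(x^*)$.
\end{proof}

\subsection{Failure of quadratic growth under Slater's condition}

\begin{theorem}\label{th:false}
Consider the best approximation problem in $\R^2$ with
\begin{equation}\label{example}
X_1=\{(s,t):\ t\ge\tfrac23|s|^{3/2}\},\qquad X_2=\{0\}\times\R,\qquad v=(1,-1).
\end{equation}
Slater's condition holds, but the inequality in \eqref{qg} fails for every $\sigma>0$, on every $S_c$ with $c>0$ and on every neighborhood of $Y^*$.
\end{theorem}

\begin{proof}
The point $(0,1)$ lies in $\ri X_1\cap\ri X_2$. We have $x^*=0$, $w=v$, $N_1=\{0\}\times(-\infty,0]$ and $N_2=\R\times\{0\}$. Let $y(a)=((a,-1);(1-a,0))$. By Lemma \ref{lem:gap}, $Y^*=\{y(0)\}$ and
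\[
\Delta(y(a))=\sup_{s\in\R}\big(as-\tfrac23|s|^{3/2}\big)=\tfrac13|a|^3,\qquad\text{while}\qquad\dist^2(y(a),Y^*)=2a^2.
\]
Now let $a\to0$.
\end{proof}

\begin{remark}
Perturbing $v$ does not help. For any $v=(v_1,-b)$ with $b>0$, the same computation gives the gap $|a|^3/(3b^2)$ at $((a,-b);(v_1-a,0))$. This is why we move the sets below.
\end{remark}

\begin{remark}
The argument of \cite{NF} breaks at the first inequality in the proof of its Lemma 1. There the linearization error of $g$ plus an indicator function is bounded by $\frac L2\|u\|^2$ for feasible displacements $u$. However, the subgradient used has a normal component $\nu$, which contributes the omitted term $-\ip\nu u\ge0$. That proof is adapted from \cite{GPL}, whose analysis is questioned in \cite[Appendix A]{GLS}.
\end{remark}

\subsection{A necessary and sufficient condition}
For $i\le r$ let $E_i=\Span(X_i-X_i)$, and note that $N_i+E_i^\perp=N_i$. Put
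\[
E=E_1\times\dots\times E_r,\qquad Py=(\Pi_{E_1}y_1;\dots;\Pi_{E_r}y_r)\in E.
\]
For $u\in E$, the \emph{translated problem} is \eqref{primal} with $X_i$ replaced by $X_i-u_i$ for $i\le r$. The objective, the sets $X_{r+1},\dots,X_m$ and all affine hulls are unchanged. Its dual function is $d_u(y)=d(y)-\ip{Py}u$. Let $p(u)\in\R\cup\{+\infty\}$ be its optimal value. The function $p$ is convex on $E$, since the constraints are jointly convex in $(x,u)$.

Let $U$ be the set of $u\in E$ for which the translated sets satisfy Slater's condition with the same $r$. It is an open convex neighborhood of $0$ in $E$, and $p$ is finite on it. Lemma \ref{lem:gap}, applied to the translated problem, gives $p(u)=-\min d_u$, that is,
\begin{equation}\label{conj}
p(u)-p(0)=\max_y\big(\ip{Py}u-\Delta(y)\big)\qquad\forall u\in U.
\end{equation}

\begin{lemma}\label{lem:sub}
For every $c>0$ the set $PS_c$ is bounded. Moreover, $PY^*=\partial p(0)$.
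\end{lemma}

\begin{proof}
Take a closed ball $\{\|u\|\le\delta\}$ inside $U$. For $y\in S_c$, \eqref{conj} gives
\[
\delta\|Py\|\le c+\max_{\|u\|\le\delta}p(u)-p(0),
\]
which proves the first claim. The inclusion $PY^*\subseteq\partial p(0)$ also follows from \eqref{conj}.

Conversely, let $a\in\partial p(0)$. Then $g(x)\ge g(x^*)+\ip au$ whenever $x$ is feasible for the problem translated by $u$. Choosing $x=x^*$ and $u_i\in X_i-x^*$, with the other blocks zero, shows that $a_i\in N_i$. Next choose $x$ in the polyhedron
\[
Z=\bigcap_{i\le r}(x^*+E_i)\cap\bigcap_{i>r}X_i
\]
and $u_i=x^*-x$ for all $i\le r$. This shows that $x^*$ minimizes $g(x)+\ip{\sum_{i\le r}a_i}x$ over $Z$. By (F1) for polyhedra, $w-\sum_{i\le r}a_i=\sum_{i=1}^m b_i$, where $b_i\in E_i^\perp$ for $i\le r$ and $b_i\in N_i$ for $i>r$. Set $y_i=a_i+b_i$ for $i\le r$ and $y_i=b_i$ for $i>r$. Then $y\in Y^*$ and $Py=a$.
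\end{proof}

The next lemma says that only the component $Py$ can obstruct quadratic growth.

\begin{lemma}\label{lem:red}
For every $c>0$ there is a constant $C_c$ such that
\[
\dist(y,Y^*)\le C_c\Big(\dist(Py,PY^*)+\sqrt{\Delta(y)}\Big)\qquad\forall y\in S_c.
\]
\end{lemma}

\begin{proof}
For $i>r$ the set $X_i$ is polyhedral, so there is $\delta>0$ such that $x^*+t\in X_i$ for all $t\in T_i$ with $\|t\|\le\delta$. By \eqref{moreau} and \eqref{gap},
\begin{equation}\label{poly}
\delta\dist(y_i,N_i)\le h_i(y_i)\le\Delta(y)\le\sqrt{c\,\Delta(y)}\qquad\forall y\in S_c,\ i>r.
\end{equation}
Let $Q=\{z:z_i\in N_i\ \forall i>r\}$ and let $a$ be the point of $PY^*$ nearest to $Py$. The set $\{z\in Q:Az=w,\ Pz=a\}$ is nonempty. It is contained in $Y^*$, because $N_i+E_i^\perp=N_i$ for $i\le r$. Thus (F3) gives, with $H$ independent of $a$,
\[
\dist(y,Y^*)\le H\big(\dist(y,Q)+\|Ay-w\|+\|Py-a\|\big).
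\]
The first two terms are bounded by multiples of $\sqrt{\Delta(y)}$, by \eqref{poly} and \eqref{gap}.
\end{proof}

We can now state the exact correction of the theorem of \cite{NF}.

\begin{theorem}\label{th:iff}
Under Slater's condition, $d$ has quadratic growth on sublevel sets if and only if there are $C,\delta>0$ such that
\begin{equation}\label{upper}
p(u)\le p(0)+p'(0;u)+C\|u\|^2\qquad\forall u\in E,\ \|u\|\le\delta.
\end{equation}
\end{theorem}

\begin{proof}
In both directions we may take $\delta$ so small that $U$ contains $\{u\in E:\|u\|\le2\delta\}$.

Assume \eqref{upper} and fix $c>0$. For $y\in S_c$, let $a$ be the projection of $Py$ onto $PY^*=\partial p(0)$ and let $e=Py-a$. Then $a$ maximizes $\ip\cdot e$ over $\partial p(0)$, so $p'(0;e)=\ip ae$. By Lemma \ref{lem:sub} there is $\tau\in(0,\frac1{2C}]$ such that $\tau\|e\|\le\delta$ for all $y\in S_c$. Taking $u=\tau e$ in \eqref{conj} and \eqref{upper}, we get
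\[
\Delta(y)\ge\tau\ip{Py}e-\tau\ip ae-C\tau^2\|e\|^2\ge\frac\tau2\|e\|^2=\frac\tau2\dist^2(Py,PY^*).
\]
Lemma \ref{lem:red} now gives \eqref{qg}.

Conversely, assume quadratic growth and put $q=p-p(0)$. Let $\|u\|\le\delta$ and let $y$ attain the maximum in \eqref{conj}. Using the same $y$ at the point $2u$ gives $q(2u)\ge2q(u)+\Delta(y)$. By continuity of $q$, the point $y$ therefore lies in a sublevel set $S_c$ that does not depend on $u$. With $\rho=\dist(y,Y^*)$, Lemma \ref{lem:sub} and \eqref{qg} yield
\[
q(u)=\ip{Py}u-\Delta(y)\le p'(0;u)+\rho\|u\|-\frac\sigma2\rho^2\le p'(0;u)+\frac{\|u\|^2}{2\sigma}.\qedhere
\]
\end{proof}

For $r=0$ we have $E=\{0\}$, so \eqref{upper} is trivial and we recover the polyhedral case. In example \eqref{example} with $r=1$, we have $p(s,0)=\frac12+\frac12(1+\frac23|s|^{3/2})^2$, which violates \eqref{upper}.

\subsection{Regularity of the dual function for almost all translations}
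The following result makes no assumption beyond those of \cite{NF}.

\begin{theorem}\label{th:ae}
Let the closed convex sets $X_i$ satisfy Slater's condition. Then, for almost every $u\in U$ with respect to Lebesgue measure on $E$, the dual function $d_u$ has quadratic growth on sublevel sets.
\end{theorem}

\begin{proof}
The case $E=\{0\}$ was just noted. Otherwise, let $e_1,\dots,e_\ell$ be an orthonormal basis of $E$. Let $G_j$ be the set of $u\in U$ such that
\[
p(u+te_j)+p(u-te_j)-2p(u)=O(t^2)\qquad\text{as }t\to0.
\]
It is a Borel set, because $p$ is continuous on $U$. A convex function $\varphi$ on an open interval has a monotone right derivative $\varphi'_+$, and for small $t>0$,
\[
0\le\varphi(s+t)+\varphi(s-t)-2\varphi(s)\le t\big(\varphi'_+(s+t)-\varphi'_+(s-t)\big).
\]
By (F4), the right side is $O(t^2)$ for almost every $s$. So $U\setminus G_j$ meets every line parallel to $e_j$ in a null set. By Fubini's theorem, almost every $u\in U$ lies in all the sets $G_j$.

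Fix such a $u$ and take $a\in\partial p(u)$. For some $C>0$, all $j$ and all small $|t|$,
\[
p(u+te_j)\le2p(u)-p(u-te_j)+Ct^2\le p(u)+t\ip a{e_j}+Ct^2.
\]
For small $z=\sum_jt_je_j$, convexity then gives
\[
p(u+z)\le\frac1\ell\sum_{j=1}^\ell p(u+\ell t_je_j)\le p(u)+\ip az+C\ell\|z\|^2.
\]
Since $\ip az\le p'(u;z)$, this is \eqref{upper} for the translated problem, whose value function is $p(u+\cdot)$. Theorem \ref{th:iff} concludes the proof.
\end{proof}

The exceptional null set may depend on $g$, and the constant $\sigma$ depends on $u$ and on the level. By Theorem \ref{th:false}, ``almost every'' cannot be replaced by ``every''.

\subsection{Regularity of the dual function for fixed sets}

\begin{theorem}\label{th:fixed}
In addition to Slater's condition, assume that:
\begin{enumerate}
\item[$(a)$] there is $\kappa>0$ such that $\dist(x^*+t,X_i)\le\kappa\|t\|^2$ for all $i\le r$ and $t\in T_i$;
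\item[$(b)$] there is $\bar y\in Y^*$ such that $\bar y_i\in\ri N_i$ whenever the cone $N_i$ is not polyhedral.
\end{enumerate}
Then $d$ has quadratic growth on sublevel sets.
\end{theorem}

\begin{proof}
Fix $c>0$, let $y\in S_c$ and put $\varepsilon=\sqrt{\Delta(y)}$. The constants in $O(\cdot)$ below do not depend on $y$. By Lemma \ref{lem:sub}, $\|Py\|\le R$ for some $R>0$ depending only on the problem and on $c$.

Let $i\le r$, $t\in T_i$ and $x=\Pi_{X_i}(x^*+t)$. The vector $x-x^*-t$ lies in $E_i$ and has norm at most $\kappa\|t\|^2$. Hence
\[
h_i(y_i)\ge\ip{y_i}{x-x^*}\ge\ip{y_i}t-R\kappa\|t\|^2.
\]
Maximizing over $t\in T_i$ with the help of \eqref{moreau} gives $h_i(y_i)\ge\dist^2(y_i,N_i)/(4R\kappa)$. Together with \eqref{gap} and \eqref{poly}, this shows that
\[
\|Ay-w\|+\sum_{i=1}^m\dist(y_i,N_i)=O(\varepsilon).
\]

Let $J$ be the set of indices $i$ for which $N_i$ is not polyhedral. Let $Q$ be the polyhedron defined by $z_i\in\Span N_i$ for $i\in J$ and $z_i\in N_i$ for $i\notin J$. By (F3) there is $z\in Q$ with $Az=w$ and $\|z-y\|=O(\varepsilon)$. Then $\eta:=\max_i\dist(z_i,N_i)=O(\varepsilon)$. If $\eta=0$, then $z\in Y^*$ and $\dist(y,Y^*)=O(\varepsilon)$.

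If $\eta>0$, we move $z$ towards $\bar y$, as in the usual proof of bounded linear regularity (cf.\ \cite{BBL}). By $(b)$ there is $\rho>0$, independent of $y$, such that for each $i\in J$ the cone $N_i$ contains the closed ball of $\Span N_i$ with center $\bar y_i$ and radius $\rho$. Writing $n_i=\Pi_{N_i}(z_i)$, we have
\[
\rho z_i+\eta\bar y_i=\rho n_i+\eta\Big(\bar y_i+\frac\rho\eta(z_i-n_i)\Big)\in N_i\qquad\forall i\in J.
\]
Therefore $z'=(\rho z+\eta\bar y)/(\rho+\eta)$ belongs to $Y^*$. Since $\|Pz\|\le R+O(\sqrt c)$, we get
\[
\|Py-Pz'\|\le\|y-z\|+\frac\eta\rho\|Pz-P\bar y\|=O(\varepsilon).
\]
Lemma \ref{lem:red} gives $\dist(y,Y^*)=O(\varepsilon)$ in this case too.
\end{proof}

Since $\dist(x^*+t,X_i)\le\|t\|$, it suffices to check $(a)$ for small $t$. For the following class of sets the statement of \cite{NF} holds with no exception.

\begin{corollary}\label{cor:smooth}
Assume Slater's condition. Suppose that each $X_i$ with $i\le r$ has the form $\{x:f(x)\le0\}$, where $f$ is the maximum of finitely many convex functions on $\R^n$ with locally Lipschitz gradients and $f(\hat x)<0$ for some $\hat x$. Then $d$ has quadratic growth on sublevel sets.
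\end{corollary}

\begin{proof}
By the Karush--Kuhn--Tucker theorem, $N_i$ is generated by the gradients of the constraints active at $x^*$. It is thus polyhedral, and $(b)$ holds trivially. These gradients have nonpositive inner product with every $t\in T_i$, so $f(x^*+t)\le C\|t\|^2$ for some $C>0$ and all small $t\in T_i$. With $\theta=C\|t\|^2/|f(\hat x)|\le1$, convexity gives $(1-\theta)(x^*+t)+\theta\hat x\in X_i$. This proves $(a)$.
\end{proof}

\begin{remark}
Condition $(a)$ also holds for the $C^{1,1}$-cone reducible sets of \cite{WP}, which include the second-order and semidefinite cones. Near $x^*$ such a set equals $\{x:\Xi(x)\in K\}$, where $K$ is a closed convex cone, $\Xi(x^*)=0$, $D\Xi$ is Lipschitz and $D\Xi(x^*)$ is onto. For small $t\in T_i$ we have $D\Xi(x^*)t\in K$ and $\Xi(x^*+t)=D\Xi(x^*)t+O(\|t\|^2)$. By the submersion theorem, the equation $\Xi(x)=D\Xi(x^*)t$ has a solution within $O(\|t\|^2)$ of $x^*+t$, and this solution lies in $X_i$. Condition $(b)$ holds under strict complementarity, $w\in\ri\mathcal N_X(x^*)$, because $\ri\sum_iN_i=\sum_i\ri N_i$ \cite[Corollary 6.6.2]{Roc}.
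\end{remark}

\begin{remark}
Neither assumption of Theorem \ref{th:fixed} can be dropped. Example \eqref{example} satisfies $(b)$. For an example satisfying $(a)$, project $v=(0,1,-1)$ onto the intersection of $X_1=\{x:x_3\ge\sqrt{x_1^2+x_2^2}\}$ and $X_2=\{x:x_1=0\}$. Here $(0,0,1)$ is a Slater point, $x^*=0$, $T_i=X_i$ and $Y^*=\{(v;0)\}$. At $y=((a,1,-\sqrt{1+a^2});(-a,0,0))$, Lemma \ref{lem:gap} gives $\Delta(y)=\frac12(\sqrt{1+a^2}-1)^2\le a^4/8$, whereas $\dist(y,Y^*)\ge|a|$.
\end{remark}

\section{Random coordinate descent}
Associate with each $y$ the primal point $x(y)=\nabla g^*(-Ay)$. Every block of the gradient of the smooth part of $d$ equals $-x(y)$. Starting from $y^0$ with $d(y^0)<\infty$, proximal random coordinate descent reads:
\[
\begin{cases}
\textbf{RCD}:\ \text{for }k\ge0,\ \text{put }x^k=x(y^k)\text{ and}\\
\text{draw }i_k\in\{1,\dots,m\}\text{ uniformly and independently of the past;}\\
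y^{k+1}_{i_k}=y^k_{i_k}+x^k-\Pi_{X_{i_k}}(y^k_{i_k}+x^k),\qquad y_j^{k+1}=y_j^k\quad\forall j\ne i_k.
\end{cases}
\]
The passage from quadratic growth to a linear rate in \cite[Theorem 4]{NF} is sound. For completeness we give a condensed form of that argument.

\begin{theorem}\label{th:rcd}
Suppose that \eqref{qg} holds with some $c\ge\Delta(y^0)$, and let $\Phi(y)=\Delta(y)+\frac12\dist^2(y,Y^*)$. Then
\[
\frac12\,\mathbb E\|x^k-x^*\|^2\le\mathbb E\,\Delta(y^k)\le\Big(1-\frac{\sigma}{m(1+\sigma)}\Big)^k\Phi(y^0)\qquad\forall k\ge0.
\]
\end{theorem}

\begin{proof}
The $1$-strongly convex function $G=g+\ip{Ay}\cdot$ is minimized at $x(y)$, and the bracket in \eqref{identity} equals $G(x^*)-G(x(y))$. This proves the first inequality.

Let $y^+$ be obtained from $y\in S_c$ by updating block $i$, and put
\[
\psi_i(\zeta)=-\ip{x(y)}{\zeta-y_i}+\supp_{X_i}(\zeta)-\supp_{X_i}(y_i).
\]
By Moreau's identity, $y_i^+$ minimizes the $1$-strongly convex function $\psi_i+\frac12\|\cdot-y_i\|^2$. Since $\nabla g^*$ is $1$-Lipschitz, we obtain for every $z$
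\[
d(y^+)-d(y)\le\psi_i(y_i^+)+\tfrac12\|y_i^+-y_i\|^2\le\psi_i(z_i)+\tfrac12\|z-y\|^2-\tfrac12\|z-y^+\|^2.
\]
The choice $z=y$ shows that the iterates stay in $S_c$. The choice $z=\Pi_{Y^*}(y)$ gives $\Phi(y^+)\le\Phi(y)+\psi_i(z_i)$. By convexity of $g^*$ and \eqref{qg},
\[
\sum_i\psi_i(z_i)\le d(z)-d(y)=-\Delta(y)\le-\frac\sigma{1+\sigma}\Phi(y).
\]
Averaging over $i$ and iterating proves the second inequality.
\end{proof}

\section{Dykstra type algorithms}
For $g(x)=\frac12\|x-v\|^2$ we have $x(y)=v-Ay$. Started at $y^0=0$, RCD becomes:
\[
\begin{cases}
\textbf{Random Dykstra}:\ x^0=v,\ y^0=0;\ \text{for }k\ge0,\ \text{draw }i_k\text{ as in RCD and set}\\
x^{k+1}=\Pi_{X_{i_k}}(x^k+y^k_{i_k}),\\
y^{k+1}_{i_k}=y^k_{i_k}+x^k-x^{k+1},\qquad y_j^{k+1}=y_j^k\quad\forall j\ne i_k.
\end{cases}
\]
Combining Theorem \ref{th:rcd} with Theorems \ref{th:iff}--\ref{th:fixed} gives the following replacement for \cite[Corollary 2]{NF}.

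\begin{corollary}
Under Slater's condition, $\mathbb E\|x^k-\Pi_X(v)\|^2$ converges linearly to zero whenever \eqref{upper} holds, and in particular under the assumptions of Theorem \ref{th:fixed} or Corollary \ref{cor:smooth}. For arbitrary closed convex sets satisfying Slater's condition and any $v$, Random Dykstra converges linearly in the same sense on the translated problem, for almost every $u\in U$.
\end{corollary}

Finally, we show that the exceptions are not an artifact of working through quadratic growth.

\begin{theorem}\label{th:slow}
On example \eqref{example}, Random Dykstra satisfies
\[
\mathbb E\|x^k-x^*\|^2\ge\frac1{100\,(k+1)^6}\qquad\forall k\ge1.
\]
\end{theorem}

\begin{proof}
We have $x^k+y_1^k=v-y_2^k$ and $x^k+y_2^k=v-y_1^k$, so repeating an index changes nothing. On the event $i_0=1$, which has probability $1/2$, it thus suffices to follow the alternating order $1,2,1,2,\dots$

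Suppose that before the $j$th projection onto $X_1$ we have $y_2=(1-a_{j-1},0)$ with $0<a_{j-1}\le1$. This holds for $j=1$ with $a_0=1$. The point $(a_{j-1},-1)$ is projected to a boundary point $(s_j,t_j)$, where $t_j=\frac23|s_j|^{3/2}$. The new multiplier is $y_1=(a_j,-1-t_j)$ with $a_j=a_{j-1}-s_j$. It is normal to $X_1$ at $(s_j,t_j)$, so
\[
a_j=(1+t_j)\operatorname{sign}(s_j)\sqrt{|s_j|}.
\]
Thus $a_j$ and $s_j$ have the same sign and add up to $a_{j-1}$, and both lie in $(0,1)$. The next projection, onto $X_2$, gives $x=(0,t_j)$ and $y_2=(1-a_j,0)$. This closes the induction.

Since $s_j\le a_j^2$, we get $1/a_j-1/a_{j-1}=s_j/(a_ja_{j-1})\le1$, and so $a_j\ge1/(j+1)$. Since $t_j\le\frac23$, we also have $\sqrt{s_j}\ge\frac35a_j$. Hence $t_j\ge\frac{18}{125}(j+1)^{-3}$. On our event, the second coordinate of $x^k$ equals $t_j$ for some $j\le k$. As $x^*=0$ and $\frac12\big(\frac{18}{125}\big)^2>\frac1{100}$, the claim follows.
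\end{proof}

\end{document}
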